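\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\lud}{\mathrm{l.u.d.}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A short proof of the injectivity of sampled Gabor phase retrieval in Paley--Wiener spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
    Wellershoff, extending work of Grohs and Liehr, showed that functions in $L^p([-B,B])$, $p \in [1,\infty]$, as well as their Fourier and fractional Fourier transforms, are determined up to global phase by samples of their Gabor transform magnitudes. We give a short proof which uses no M{\"u}ntz--Sz{\'a}sz type theorem, no factorisation of entire functions and no sampling theorem of Beurling. Its tools are Jensen's formula, the identity theorem and the Weierstrass approximation theorem. The proof treats all $p$ at once and needs the samples on two parallel lines only.
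\end{abstract}

\section{Introduction}

The \emph{Gabor transform} of a function $f \in L^p(\bbR)$, $p \in [1,\infty]$, is
\begin{equation}\label{eq:gabor}
    \calG f (x,\omega) := 2^{1/4} \int_\bbR f(t) \rme^{-\pi(t-x)^2} \rme^{-2\pi\rmi t \omega} \dd t, \qquad (x,\omega) \in \bbR^2.
\end{equation}
\emph{Sampled Gabor phase retrieval} asks whether the values of $\abs{\calG f}$ on a discrete set determine $f$. Multiplying $f$ by a constant $\rme^{\rmi\alpha}$, $\alpha \in \bbR$, leaves these values unchanged, so the best possible answer is uniqueness up to such a \emph{global phase}.

No lattice gives uniqueness in all of $L^2(\bbR)$ \cite{counterexamples}. Grohs and Liehr \cite{grohsliehr} found lattices which do so in $L^4([-B,B])$, and Wellershoff \cite{source} extended their result to $L^p([-B,B])$ and to the Paley--Wiener spaces $\PW_B^p = \calF L^p([-B,B])$ for every $p \in [1,\infty]$. Our purpose is to give a simpler proof of the main result of \cite{source}, with its nonuniform sampling sets (Theorem~\ref{thm:main}). The version which is quickest to state is the following. It contains \cite[Theorem~1.1]{source}, where the samples lie on $\bbN \times b\bbZ$ and $b < \tfrac{1}{4B}$.

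\begin{theorem}\label{thm:simple}
    Fix $p \in [1,\infty]$, $B > 0$, a step size $0 < b \leq \tfrac{1}{4B}$ and real numbers $x_1 \neq x_2$. For $f,g \in L^p([-B,B])$, these two statements are equivalent:
    \begin{enumerate}
        \item $f$ and $g$ agree up to global phase,
        \item $\abs{\calG f} = \abs{\calG g}$ on $\{x_1,x_2\} \times b\bbZ$.
    \end{enumerate}
\end{theorem}

We know of two earlier routes to such results. Both begin, as we do, by extending the equality of magnitudes from the samples to whole lines. The first route \cite{grohsliehr,source} then uses infinitely many lines and Zalik's M{\"u}ntz--Sz{\'a}sz type theorem for Gaussians \cite{zalik} to recover the products $F(\eta)\overline{F(\eta-\xi)}$ of the compactly supported function $F$ in question, and finally recovers $F$ from these. The second, also due to Wellershoff \cite{twobins}, is carried out for $p = 2$ and equispaced samples, and shows that two lines suffice. There, the difference of the zero multiplicities of two Bargmann transforms is seen to be periodic. If it vanishes, Hadamard's factorisation theorem leaves an exponential factor, whose coefficients are then computed. If it does not, a version of Zalik's theorem with complex shifts is applied.

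Our proof is closest to \cite{twobins}, but it follows a \emph{value} of a quotient instead of its zeroes and poles. The two signals give rise to entire functions $u$ and $v$ with $\abs{u} = \abs{v}$ on two parallel lines. Reflecting in both lines shows that $u/v$ is periodic. Hence, if $c$ is its value at a generic point of one of the lines, then $u - cv$ vanishes on an arithmetic progression. This says that all moments of a certain compactly supported function are zero, and so $u = cv$. The constant $c$ is the global phase. There are no multiplicities to compare and no exponential factor to identify, and the complete argument is the proof of Lemma~\ref{lem:twolines}.

The ingredients have a history. Recovering a Fourier transform from its magnitude on two parallel lines by locating its zeroes was proposed in optics by Walker \cite{walker}, and Mallat and Waldspurger \cite{mallat} proved a two-line theorem in the upper half-plane. Reflection arguments are standard in holomorphic phase retrieval \cite{jaming,mcdonald,entire}. Periodic meromorphic factors occur in \cite{mcdonald}, meromorphic quotients are used for pairs of circles in \cite{chalendar,perez}, and the periodicity of a quotient without zeroes and poles is contained in \cite[Lemma~2.2]{liehr}. The moment argument is Lerch's proof that a Laplace transform is determined by its values on an arithmetic progression \cite{lerch}. What we add is the application of Lerch's argument to $u - cv$, which replaces both cases of the proof in \cite{twobins}.

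\paragraph{Outline} Section~\ref{sec:preliminaries} contains a formula for the fractional Fourier transform, two standard facts on Paley--Wiener spaces and the key Lemma~\ref{lem:twolines}, all with proofs. In Section~\ref{sec:main}, we deduce the main result, its rotated version and Theorem~\ref{thm:simple}. Subsection~\ref{ssec:frft} is not needed for the main result.

\paragraph{Notation} Functions on $[-B,B]$ are extended by zero to $\bbR$. For a compactly supported $U \in L^1(\bbR)$, we regard the Fourier transform as the entire function
\begin{equation*}
    \calF U(z) := \int_\bbR U(t) \rme^{-2\pi\rmi t z} \dd t, \qquad z \in \bbC.
\end{equation*}
We write $U^\#(t) := \overline{U(-t)}$ and $\phi(t) := 2^{1/4}\rme^{-\pi t^2}$, and recall that $\phi$ is its own Fourier transform. The anticlockwise rotation of $\bbR^2$ by the angle $\theta$ is $\operatorname{R}_\theta$, and $\abs{A}$ is the number of elements of a finite set $A$.

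\section{Preliminaries}\label{sec:preliminaries}

\subsection{The fractional Fourier transform}\label{ssec:frft}

For $F \in L^1([-B,B])$ and $\theta \in \bbR \setminus \pi\bbZ$, the \emph{fractional Fourier transform} is the bounded function
\begin{equation*}
    \calF_\theta F(\xi) := c_\theta \int_{-B}^B F(t) \rme^{\pi\rmi(\xi^2+t^2)\cot\theta - 2\pi\rmi t\xi/\sin\theta} \dd t, \qquad \xi \in \bbR,
\end{equation*}
where $c_\theta^2 = 1 - \rmi\cot\theta$ and $c_\theta$ has positive real part. For $k \in \bbZ$, one sets $\calF_{k\pi}F(\xi) := F((-1)^k\xi)$. The next lemma is a form of the well-known fact that $\calF_\theta$ rotates the time-frequency plane.

\begin{lemma}\label{lem:frft}
    For $F \in L^1([-B,B])$, $\theta,x,\omega \in \bbR$ and $z := \omega + \rmi x$, we have
    \begin{equation*}
        \calG\calF_\theta F(x,\omega) = \exp\left(-\pi x^2 - \pi\rmi\rme^{-\rmi\theta}z^2\sin\theta\right) \calF(F\phi)(\rme^{-\rmi\theta}z).
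    \end{equation*}
\end{lemma}

\begin{proof}
    Expanding the square in \eqref{eq:gabor} gives
    \begin{equation*}
        \calG f(x,\omega) = \rme^{-\pi x^2} \int_\bbR f(\xi)\phi(\xi)\rme^{-2\pi\rmi\xi z} \dd\xi,
    \end{equation*}
    which settles the case $\theta \in \pi\bbZ$. For other $\theta$, insert $f = \calF_\theta F$ and integrate over $\xi$ first, as Fubini's theorem allows. Since $c_\theta^{-2} = \rmi\rme^{-\rmi\theta}\sin\theta$, the Gaussian integral which multiplies $F(t)$ is
    \begin{align*}
        2^{1/4} c_\theta \rme^{\pi\rmi t^2\cot\theta} \int_\bbR \rme^{-\pi c_\theta^2\xi^2} & \rme^{-2\pi\rmi\xi(z + t/\sin\theta)} \dd\xi \\
        &= 2^{1/4}\exp\left(\pi\rmi t^2\cot\theta - \pi c_\theta^{-2}(z + t/\sin\theta)^2\right) \\
        &= \phi(t)\exp\left(-2\pi\rmi t\rme^{-\rmi\theta}z - \pi\rmi\rme^{-\rmi\theta}z^2\sin\theta\right). \qedhere
    \end{align*}
\end{proof}

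\subsection{The Paley--Wiener spaces}

As in \cite{source}, the \emph{Paley--Wiener spaces} are
\begin{equation*}
    \PW_B^p := \{\calF F \mid F \in L^p([-B,B])\}, \qquad B > 0,\ p \in [1,\infty].
\end{equation*}
The largest of them is $\PW_B^1$, because $L^p([-B,B]) \subset L^1([-B,B])$. A set $X \subset \bbR$ is a \emph{set of uniqueness} for one of these spaces if no nonzero element of the space vanishes on $X$. It is \emph{uniformly discrete} if the distances between its distinct points have a positive lower bound, and its \emph{lower uniform density} is then
\begin{equation*}
    \lud(X) := \lim_{r\to\infty}\, \inf_{t\in\bbR} \frac{\abs{X\cap[t,t+r]}}{r}.
\end{equation*}

The proof in \cite{source} invokes Beurling's characterisation of sets of sampling. Only uniqueness is required, and for this a classical count of zeroes is enough.

\begin{lemma}\label{lem:density}
    Every uniformly discrete $X \subset \bbR$ with $\lud(X) > 4B$ is a set of uniqueness for $\PW_{2B}^1$.
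\end{lemma}

\begin{proof}
    Suppose that $w \in \PW_{2B}^1$ vanishes on $X$ but not at some $x_0 \in \bbR$. Let $n(r)$ be the number of zeroes of $w$ in the disc $\abs{z-x_0} \leq r$, and fix $d$ with $4B < d < \lud(X)$. Then $n(r) \geq 2dr$ for all large $r$. The integral defining $w$ gives $\abs{w(z)} \leq C\rme^{4\pi B\abs{\Im z}}$ for some $C > 0$. By Jensen's formula and $\int_0^{2\pi}\abs{\sin s}\dd s = 4$,
    \begin{equation*}
        2dR - O(1) \leq \int_0^R \frac{n(r)}{r} \dd r = \frac{1}{2\pi}\int_0^{2\pi} \log\abs{\frac{w(x_0+R\rme^{\rmi s})}{w(x_0)}} \dd s \leq 8BR + O(1)
    \end{equation*}
    as $R \to \infty$. This contradicts $d > 4B$.
\end{proof}

We pass from samples to lines in the same way as \cite{grohsliehr,twobins,source}.

\begin{lemma}\label{lem:line}
    Let $u,v \in \PW_B^1$, let $y \in \bbR$, and let $X$ be a set of uniqueness for $\PW_{2B}^1$. If $\abs{u} = \abs{v}$ on $X + \rmi y$, then $\abs{u} = \abs{v}$ on $\bbR + \rmi y$.
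\end{lemma}

\begin{proof}
    Write $u = \calF U$ and $U_y(t) := U(t)\rme^{2\pi y t}$. For real $x$, we have $\abs{u(x+\rmi y)}^2 = \calF(U_y \ast U_y^\#)(x)$, where $U_y \ast U_y^\# \in L^1([-2B,2B])$. The same applies to $v$. Thus $\abs{u(\cdot+\rmi y)}^2 - \abs{v(\cdot+\rmi y)}^2$ agrees on $\bbR$ with an element of $\PW_{2B}^1$ which vanishes on $X$, and is therefore zero.
\end{proof}

\subsection{Magnitudes on two parallel lines}

The following lemma takes the place of the theorems of Zalik and Hadamard.

\begin{lemma}\label{lem:twolines}
    Let $u,v \in \PW_B^1$ and let $y_1 \neq y_2$ be real. If $\abs{u} = \abs{v}$ on $\bbR + \rmi y_1$ and on $\bbR + \rmi y_2$, then $u = cv$ for a constant $c$ with $\abs{c} = 1$.
\end{lemma}

\begin{proof}
    If $v = 0$, then $u$ vanishes on a line and so $u = 0$. Otherwise, $q := u/v$ is meromorphic on $\bbC$. For $j = 1,2$, the equation
    \begin{equation*}
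        q(z + 2\rmi y_j)\,\overline{q(\overline z)} = 1
    \end{equation*}
    holds at every $z = x - \rmi y_j$ with $x \in \bbR$ and $v(x+\rmi y_j) \neq 0$, since there it reads $\abs{q(x+\rmi y_j)}^2 = 1$. Its left-hand side is meromorphic in $z$, so it holds identically. Hence $q(z+2\rmi y_1) = q(z+2\rmi y_2)$, that is, $q$ has the period $\rmi h$, where $h := 2(y_2-y_1) \neq 0$.

    As $v$ has at most countably many zeroes, there is a point $z_0 \in \bbR + \rmi y_1$ such that $v$ has no zero on the vertical line through $z_0$. Put $c := q(z_0)$. Then $\abs{c} = 1$ and, by periodicity, $u - cv$ vanishes at $z_0 + \rmi nh$ for every integer $n$. Writing $u - cv = \calF W$ with $W \in L^1([-B,B])$, we obtain
    \begin{equation*}
        \int_{-B}^B W(t)\rme^{-2\pi\rmi t z_0} \left(\rme^{2\pi h t}\right)^n \dd t = 0, \qquad n = 0,1,2,\dots
    \end{equation*}
    Since $t \mapsto \rme^{2\pi h t}$ maps $[-B,B]$ homeomorphically onto an interval, polynomials in $\rme^{2\pi h t}$ are dense in $C([-B,B])$ by the Weierstrass approximation theorem. So the integrable function $W(t)\rme^{-2\pi\rmi t z_0}$ has integral zero against every continuous function. Therefore $W = 0$ almost everywhere, and $u = cv$.
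\end{proof}

\section{Main results}\label{sec:main}

We can now prove \cite[Theorem~3.1]{source}. That theorem assumes that $\Omega$ is countable and that $\sum_{\omega\in\Omega\setminus\{0\}}\abs{\omega}^{-1} = \infty$. Such a set is infinite, so it satisfies the weaker assumption made here.

\begin{theorem}[Main result]\label{thm:main}
    Fix $p \in [1,\infty]$ and $B > 0$. Suppose that $X \subset \bbR$ is uniformly discrete with $\lud(X) > 4B$, and that $\Omega \subset \bbR$ has at least two elements. For $f,g \in \PW_B^p$, these two statements are equivalent:
    \begin{enumerate}
        \item $f$ and $g$ agree up to global phase,
        \item $\abs{\calG f} = \abs{\calG g}$ on $X \times \Omega$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    Item~2 follows from item~1 by the linearity of $\calG$. For the converse, write $f = \calF F$ and $g = \calF G$ with $F,G \in L^1([-B,B])$, and consider the elements $u := \calF(F\phi)$ and $v := \calF(G\phi)$ of $\PW_B^1$. By Fubini's theorem,
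    \begin{equation*}
        \calG f(x,\omega) = \int_{-B}^B F(t)\phi(t+\omega)\rme^{-2\pi\rmi x(t+\omega)} \dd t = \rme^{-\pi\omega^2 - 2\pi\rmi x\omega}\, u(x - \rmi\omega),
    \end{equation*}
    and likewise for $g$ and $v$. So item~2 says that $\abs{u} = \abs{v}$ on $X - \rmi\omega$ for each $\omega \in \Omega$. By Lemmas~\ref{lem:density} and~\ref{lem:line}, this equality holds on each of the lines $\bbR - \rmi\omega$, and there are at least two of them. Lemma~\ref{lem:twolines} gives $u = cv$ with $\abs{c} = 1$. As $\calF$ is injective and $\phi$ has no zeroes, $F = cG$ and thus $f = cg$.
\end{proof}

The generalisation to rotated sampling sets \cite[Theorem~3.2]{source} follows in the same way.

\begin{theorem}[Generalised main result]\label{thm:general}
    Fix $p \in [1,\infty]$, $B > 0$ and $\theta \in \bbR$. Suppose that $X \subset \bbR$ is a set of uniqueness for $\PW_{2B}^1$, and that $\Omega \subset \bbR$ has at least two elements. For $f,g \in \calF_\theta L^p([-B,B])$, these two statements are equivalent:
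    \begin{enumerate}
        \item $f$ and $g$ agree up to global phase,
        \item $\abs{\calG f} = \abs{\calG g}$ on $\operatorname{R}_{-\theta}(\Omega \times X)$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    Again, only the passage from item~2 to item~1 needs an argument. Write $f = \calF_\theta F$ and $g = \calF_\theta G$, and set $u := \calF(F\phi)$ and $v := \calF(G\phi)$. If $(x,\omega) = \operatorname{R}_{-\theta}(y,s)$, then $\rme^{-\rmi\theta}(\omega+\rmi x) = s + \rmi y$. By Lemma~\ref{lem:frft}, item~2 therefore says that $\abs{u} = \abs{v}$ on $X + \rmi y$ for each $y \in \Omega$. Lemmas~\ref{lem:line} and~\ref{lem:twolines} give $u = cv$ with $\abs{c} = 1$, whence $F = cG$ and $f = cg$.
\end{proof}

\begin{remark}
    The statement in \cite{source} has $\operatorname{R}_\theta$ where ours has $\operatorname{R}_{-\theta}$. It is derived there with the Gabor transform defined by a bilinear pairing, which equals $\calG f(x,-\omega)$ in the convention \eqref{eq:gabor}. The reflection $(x,\omega) \mapsto (x,-\omega)$ takes $\operatorname{R}_\theta(\Omega\times X)$ to $\operatorname{R}_{-\theta}(\Omega\times(-X))$, and $-X$ is a set of uniqueness whenever $X$ is. So Theorem~\ref{thm:general} covers that formulation.
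\end{remark}

Finally, we return to the theorem stated in the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
    Let $W \in L^1([-2B,2B])$. The numbers $b\,\calF W(bk)$, $k \in \bbZ$, are the Fourier coefficients of $W$ on the interval $[-\tfrac{1}{2b},\tfrac{1}{2b}] \supset [-2B,2B]$. If they all vanish, then $W = 0$. Hence $b\bbZ$ is a set of uniqueness for $\PW_{2B}^1$, and Theorem~\ref{thm:general} applies with $\theta = 0$, $X = b\bbZ$ and $\Omega = \{x_1,x_2\}$.
\end{proof}

\end{document}
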